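# Approximation Ratios of Quasi-global Minimizers and the Exact Approximability of $\ell^p$-Tikhonov Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterative thresholding for least squares with an $\ell^p$ penalty, $0<p<1$, leads to so-called quasi-global minimizers. We ask how far their functional value can be from optimal, and whether any efficient method does better. For every bounded linear operator $K$, a quasi-global minimizer is within the factor $\frac{2-p}{p}M^{1-p}$ of each point whose coefficients are at most $M\ge1$ times the jump of the thresholding function. For rational $p$ and large $M$, no polynomial-time method improves this guarantee by more than the factor $4/p$ unless P = NP. If $K^*K$ has condition number at most $\kappa$, the worst ratio to the global minimum is asymptotically $\frac1p(\kappa/(2-p))^{1-p}$, whereas one thresholding step from a convex relaxation achieves $2\kappa^{(1-p)/(2-p)}$. Our main result determines, for each rational $p\in[0,1[$ and each fixed $\kappa>1$, the exact threshold between the ratios attainable in polynomial time and the NP-hard ones. It is the value of a variational problem for scalar random variables and lies between $\frac14\kappa^{(1-p)/(2-p)}$ and $2\kappa^{(1-p)/(2-p)}$.

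**Keywords** Non-convex optimization · iterative thresholding · quasi-global minimizers · hardness of approximation

**Mathematics Subject Classification** 65K10 · 90C26 · 68Q17

## 1 Introduction

In this article, we study how well the non-convex Tikhonov functional

$$T(u):=S(u)+\alpha R(u),\qquad S(u):=\tfrac12\|Ku-f\|^2,\qquad R(u):=\sum_k|u_k|^p,\tag{1}$$

can be minimized when $p<1$. Bredies, Lorenz and Reiterer [1] treat it with a generalized gradient projection method (GGPM), which amounts to iterative thresholding. By letting the step-sizes approach the critical constant $\|K\|^{-2}$, they obtain *quasi-global minimizers*. These are stationary points which pass additional tests that every global minimizer passes. The name invites a question which does not seem to have been asked: how global is a quasi-global minimizer? We measure this by the ratio of functional values, and compare the answer with the best that a polynomial-time method can guarantee.

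Minimizing (1) is strongly NP-hard [2], and hardness persists for certain additive errors [3]. To our knowledge, no matching upper and lower bounds on the approximation ratio were available. More is known for least squares under the constraint of $k$ non-zero coefficients. Thresholding rules for this problem are compared in [4]. Axiotis and Sviridenko [5] match the best $k$-sparse residual, up to a prescribed error, with $O(\kappa k)$ coefficients, where $\kappa$ is a restricted condition number. They conjectured that this is optimal. Recently, Lin, Mirrokni and Woodruff [6] excluded $O(\kappa^{1-\varepsilon}k)$ coefficients under a version of the Small-Set Expansion Hypothesis.

Our answer has two parts. The first concerns arbitrary, possibly compact, operators and $0<p<1$. Every quasi-global minimizer is within the factor $\frac{2-p}{p}M^{1-p}$ of all points whose coefficients are at most $M\ge1$ times the jump of the thresholding function. For rational $p$ and large $M$, improving this by more than the factor $4/p$ is NP-hard. In this sense, quasi-global minimizers are as good as one can ask for.

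The second part concerns operators for which $K^*K$ has condition number at most $\kappa$. Here the worst quasi-global minimizer misses the minimum by a factor of order $\kappa^{1-p}$. A suitable starting point for the GGPM reduces this to the order $\kappa^\gamma$, where

$$\gamma:=\frac{1-p}{2-p}.$$

For rational $p\in[0,1[$ and fixed $\kappa>1$, we identify a constant $\varrho_p(\kappa)\in[\frac14\kappa^\gamma,2\kappa^\gamma]$ such that, in finite dimensions, every larger ratio is attainable in polynomial time and every smaller one is NP-hard. As a by-product, the lower bound of [6] is improved to the optimal order $\kappa k$, with NP-hardness in place of the Small-Set Expansion Hypothesis.

Several ideas are taken from elsewhere. Testing the stationarity condition against a competitor is standard in sparse regression, see, e.g., [7]. Our convex relaxation follows the first stage of graduated non-convexity [8] and is a quadratic envelope in the sense of [9]. Matching a semidefinite relaxation with a hardness result follows the pattern of [10]. The combination of smooth label cover, linear constraints and the central limit theorem is due to [11, 12]. What we add is a reduction of (1) to a scalar problem which loses nothing in either direction and keeps exact track of the condition number.

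We proceed as follows. Section 2 fixes the setting. Section 3 estimates the values reached by iterative thresholding. Section 4 introduces and bounds $\varrho_p(\kappa)$, and Section 5 shows that it is the threshold of approximability. Section 6 concludes, and the Appendix collects the tools for the hardness proof.

## 2 Iterative Thresholding and Quasi-global Minimizers

**Assumption 2.1 (General setup)** Let $K\neq0$ be a bounded linear operator from $\ell^2$ or $\mathbb R^n$ into a real Hilbert space containing $f$. Let $L:=\|K\|^2$, $\alpha>0$ and $0\le p<1$, with the convention $|0|^0:=0$.

We write $\operatorname{cond}(K^*K)\le\kappa$ if $\|Ku\|^2\ge L\kappa^{-1}\|u\|^2$ for all $u$. At the critical step-size $L^{-1}$, the thresholding function jumps from $0$ to

$$\lambda:=\big(2\alpha(1-p)/L\big)^{1/(2-p)},$$

see [1, Lemma 5.1 and Remark 5.2]. Passing to $u/\lambda$, $K/\sqrt L$ and $f/(\lambda\sqrt L)$, and dividing $T$ by $L\lambda^2$, changes no ratio of functional values. All proofs therefore use the normalization

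$$L=\lambda=1,\qquad \alpha=\frac1{2(1-p)},\qquad \tau:=\frac{2-p}{2-2p}=\alpha+\tfrac12=(2-p)\alpha=1+p\alpha .$$

Set $\phi(y):=\alpha|y|^p$ and

$$\psi(x):=\min_{y\in\mathbb R}\ \tfrac12(y-x)^2+\phi(y),$$

and let $\operatorname{prox}(x)$ be the set of minimizers. By [1], we have $0\in\operatorname{prox}(x)$ if and only if $|x|\le\tau$. There is a non-zero minimizer if and only if $|x|\ge\tau$, namely the solution of $y+\phi'(y)=x$ with $|y|\ge1$. In particular, $0\in\operatorname{prox}(\tau)$ means that

$$\tau y-\tfrac12y^2\le\alpha y^p\qquad\text{for all }y\ge0.\tag{2}$$

Moreover, $\psi(x)=x^2/2$ on $[-\tau,\tau]$. On $[\tau,\infty[$, the function $\psi$ is smooth with $\psi'(x)=\phi'(y)\in[0,\tau-1]$. Thus $\psi$ is even, non-decreasing on $[0,\infty[$ and $\tau$-Lipschitz, and its slope drops from $\tau$ to $\tau-1$ at $x=\tau$.

The GGPM with step-sizes $s_j$ chooses $u^{j+1}$ as a minimizer of

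$$v\mapsto S(u^j)+\langle S'(u^j),v-u^j\rangle+\frac{\|v-u^j\|^2}{2s_j}+\alpha R(v).\tag{3}$$

For $s_j\le L^{-1}$, this function majorizes $T$, so $(T(u^j))$ is non-increasing.

**Definition 2.1 (Quasi-global minimizers [1, Definition 4.1])** Let $p>0$, let $u$ be finitely supported and $w:=K^*(f-Ku)$. In the above normalization, $u$ is a *quasi-global minimizer* if

(a) $u_k\ne0$ implies $|u_k|\ge1$ and $w_k=\phi'(u_k)$,

(b) $u_k=0$ implies $|w_k|\le\tau$.

## 3 The Functional Values Reached by Iterative Thresholding

### 3.1 Arbitrary Quasi-global Minimizers

**Theorem 3.1 (Value of a quasi-global minimizer)** *Let Assumption 2.1 hold with $p>0$, let $u$ be a quasi-global minimizer and let $R(v)<\infty$.*

*(a) If $\|v\|_\infty\le M\lambda$ with $M\ge1$, then $T(u)\le\frac{2-p}{p}M^{1-p}\,T(v)$.*

*(b) If $\|K(v-u)\|^2\ge L\kappa^{-1}\|v-u\|^2$ with $\kappa\ge1$, then $T(u)\le\big(1+\frac1p\kappa^{1-p}\big)T(v)$.*

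*Proof* Let $h:=v-u$. We have $S(v)=S(u)-\langle w,h\rangle+\frac12\|Kh\|^2$ and $\langle w,u\rangle=p\alpha R(u)$, hence

$$pT(u)=S(v)+\langle w,v\rangle-\tfrac12\|Kh\|^2-(1-p)S(u).\tag{4}$$

Since $|w_k|\le\tau=(2-p)\alpha$ for all $k$, the assumption in (a) gives $\langle w,v\rangle\le(2-p)M^{1-p}\alpha R(v)$. This proves (a).

For (b), we prove slightly more. Let $\eta\in\,]0,1]$ and $c:=1+(1-p)(1-\eta)$. Young's inequality gives $S(u)\ge\frac{1-\eta}2\|Kh\|^2-\frac{1-\eta}\eta S(v)$, so (4) yields

$$pT(u)\le\frac{S(v)}\eta+\sum_k\Big(w_kv_k-\frac c{2\kappa}h_k^2\Big).$$

Put $y:=\max\{|v_k|-|u_k|,0\}$, so that $y\le|h_k|$ and $y\le|v_k|$. Definition 2.1 implies $w_kv_k\le p\alpha|v_k|^p+\tau y$. Inequality (2), applied to $cy/\kappa$, gives $\tau y-\frac c{2\kappa}y^2\le(\kappa/c)^{1-p}\alpha y^p$. Altogether,

$$pT(u)\le\max\big\{\eta^{-1},\ p+(\kappa/c)^{1-p}\big\}\,T(v).\tag{5}$$

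The choice $\eta=1$ proves (b). □

If $v$ is a global minimizer, (b) involves $K$ only on finitely many coefficients. It therefore applies, with some finite $\kappa$, whenever $K$ has the finite-basis injectivity property used in [1].

Denote by $q_p(\kappa)$ the supremum of $T(u)/\min T$ over all problems with $f\ne0$ and $\operatorname{cond}(K^*K)\le\kappa$, and over all their quasi-global minimizers $u$.

**Theorem 3.2 (Sharp asymptotics)** *For $0<p<1$,*

$$q_p(\kappa)=\frac{1+o(1)}p\Big(\frac\kappa{2-p}\Big)^{1-p}\qquad\text{as }\kappa\to\infty.$$

*Moreover, the factor in Theorem 3.1(a) is optimal up to $1+o(1)$ as $M\to\infty$.*

*Proof* The upper bound follows from (5) by letting first $\kappa\to\infty$ and then $\eta\to0$.

For the lower bounds, fix $\vartheta\in\{0,\frac1{2-p}\}$, $\eta\in\,]0,1[$ and $U\ge1$ with $p\alpha U^{p-2}\le\eta$. For large $M$, let $\mu:=\vartheta/M$ and $N:=\lfloor(1-\eta)(\tau-\vartheta)M/(p\alpha U^p)\rfloor$. Define vectors in $\mathbb R^{1+N}$ by

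$$v:=(M,0,\dots,0),\quad u:=(0,U,\dots,U),\quad w:=(\tau,\phi'(U),\dots,\phi'(U)),$$

and let $h:=v-u$, $g:=w-\mu h$. As $M\to\infty$,

$$\frac{\langle g,h\rangle}M\to\eta(\tau-\vartheta),\qquad\frac{\|g\|^2}M\to(1-\eta)(\tau-\vartheta)\,p\alpha U^{p-2}.$$

For large $M$, the matrix $A:=\mu I+gg^{\mathsf T}/\langle g,h\rangle$ thus satisfies $\mu I\preceq A\preceq I$ and $Ah=w$. Take $K:=A^{1/2}$ and $f:=Kv$, and append a decoupled coordinate with zero data to make $\|K\|=1$. Then $K^*(f-Ku)=w$, so $u$ is a quasi-global minimizer. We have $T(v)=\alpha M^p$ and

$$\frac{T(u)}M=\frac{\frac12\langle w,h\rangle+N\alpha U^p}M\to\frac\tau2+\frac{2-p}{2p}(1-\eta)(\tau-\vartheta).$$

As $\eta\to0$, this limit tends to $\frac1p(\tau-\frac{2-p}2\vartheta)$. For $\vartheta=0$ it equals $(2-p)\alpha/p$, which proves the second claim. For $\vartheta=\frac1{2-p}$ it equals $\alpha/p$, and $\operatorname{cond}(K^*K)\le(2-p)M$. This proves the first. □

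*Remark 3.1* The order $\kappa^{1-p}$ already occurs for the starting point $0$. Let $K=\operatorname{diag}(1,\kappa^{-1/2})$ and $f=(0,\tau\sqrt\kappa)$. The GGPM with step-sizes $s_j<1$ never leaves $0$, while $T(0)\ge\frac12\kappa^{1-p}\,T\big((0,\kappa\tau)\big)$.

### 3.2 A Convex Choice of the Starting Point

Let $\operatorname{cond}(K^*K)\le\kappa$ and $\Lambda:=\kappa^{1/(2-p)}$, so that $\Lambda^{1-p}=\kappa^\gamma$. In the normalized setting, define

$$\phi_\kappa(x):=\begin{cases}\kappa^{-1}\big(\tau\Lambda|x|-\frac12x^2\big),&|x|\le\Lambda,\\ \phi(x),&|x|\ge\Lambda,\end{cases}\qquad T_\kappa(u):=S(u)+\sum_k\phi_\kappa(u_k).$$

For $\xi\in[0,1]$ we have $\phi_\kappa(\Lambda\xi)=\Lambda^p(\tau\xi-\frac12\xi^2)$. Hence $0\le\phi_\kappa\le\phi$ by (2), and $\phi_\kappa$ is continuously differentiable away from $0$. For $x\ge\Lambda$ we have $\phi''(x)=-\frac p2x^{p-2}\ge-\kappa^{-1}$, so $\phi_\kappa(x)+\frac{x^2}{2\kappa}$ is convex. Consequently $T_\kappa\le T$ is convex, lower semicontinuous and coercive, and has a minimizer.

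**Theorem 3.3 (One critical step from the relaxation)** *Let Assumption 2.1 hold with $\operatorname{cond}(K^*K)\le\kappa$. Start the GGPM at a minimizer $u^0$ of $T_\kappa$, with $s_0=L^{-1}$ and $0<s_j\le L^{-1}$. Then, for all $j\ge1$,*

$$T(u^j)\le\bar\varrho\,\min T_\kappa\le\bar\varrho\,\min T,\qquad\bar\varrho:=1+(2-p)(\kappa^\gamma-1).$$

*Proof* It suffices to treat $j=1$. If $x:=u^0_k\ne0$, then $-S'(u^0)_k=\phi_\kappa'(x)$. Insert into (3) the point obtained from $u^0$ by deleting all entries of modulus less than $1$. This gives

$$T(u^1)\le S(u^0)+\sum_{|u_k^0|\ge1}\phi(u^0_k)+\sum_{0<|u^0_k|<1}\Big(u_k^0\,\phi_\kappa'(u^0_k)+\tfrac12(u_k^0)^2\Big).$$

We show that each summand is at most $\bar\varrho\,\phi_\kappa(x)$. This is clear for $|x|\ge\Lambda$. For $|x|\le\Lambda$ we use $\phi_\kappa(x)\ge\alpha\kappa^{-\gamma}|x|$. If $1\le|x|\le\Lambda$, it gives $\phi(x)\le\kappa^\gamma\phi_\kappa(x)$, and $\kappa^\gamma\le\bar\varrho$. If $0<|x|<1$, it gives

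$$x\phi_\kappa'(x)+\tfrac12x^2=\phi_\kappa(x)+\tfrac12(1-\kappa^{-1})x^2\le\big(1+(1-p)(\kappa^\gamma-\kappa^{\gamma-1})\big)\phi_\kappa(x).$$

The last factor is at most $\bar\varrho$ if and only if $1\le(1-\gamma)\kappa^\gamma+\gamma\kappa^{\gamma-1}$. This is the inequality of arithmetic and geometric means. □

## 4 The One-dimensional Problem

We now define the constant that governs all polynomial-time methods. Let $Z$ be a standard Gaussian variable. For a square integrable real random variable $X$, and for $b>0$ and $\sigma\ge0$, set

$$J_b(X):=\mathbb E\,\psi(X)+\frac b2\operatorname{Var}X,\qquad X^\sigma:=\mathbb EX+\sigma\sqrt{\operatorname{Var}X}\;Z.$$

**Definition 4.1 (The threshold)** For $0\le p<1$ and $\kappa>1$, let

$$\varrho_p(\kappa):=\sup\ \frac{\inf_{\sigma\ge0}\sum_{i=1}^NJ_b(X_i^\sigma)}{\sum_{i=1}^NJ_b(X_i)}.\tag{6}$$

The supremum runs over all $b\ge1/(\kappa-1)$ and all finite families $X_1,\dots,X_N$ of finitely valued random variables, not all zero.

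Thus $\varrho_p(\kappa)$ is the price of replacing arbitrary fluctuations by Gaussian ones, when only a common scale $\sigma$ may be chosen.

**Proposition 4.1 (Size of the threshold)** *For $0\le p<1$ and $\kappa>1$, we have $\varrho_p(\kappa)>1$ and*

$$\tfrac14\kappa^\gamma\le\varrho_p(\kappa)\le1+(2-p)(\kappa^\gamma-1).$$

*Proof* For the upper bound, let $X$ be finitely valued and choose $U\in\operatorname{prox}(X)$ pointwise. Since $b/(1+b)\ge1/\kappa$, we have $\operatorname{Var}(X-U)+b\operatorname{Var}X\ge\kappa^{-1}\operatorname{Var}U$. Jensen's inequality for $\phi_\kappa(x)+\frac{x^2}{2\kappa}$ then gives

$$J_b(X)\ge\tfrac12(\mathbb EX-\mathbb EU)^2+\mathbb E\phi_\kappa(U)+\frac{\operatorname{Var}U}{2\kappa}\ge\tfrac12(\mathbb EX-\mathbb EU)^2+\phi_\kappa(\mathbb EU).$$

Theorem 3.3 for the scalar problem $K=1$, $f=\mathbb EX$ shows that the right-hand side is at least $\psi(\mathbb EX)/\bar\varrho=J_b(X^0)/\bar\varrho$. Taking $\sigma=0$ in (6) yields $\varrho_p(\kappa)\le\bar\varrho$.

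Next we show $\varrho_p(\kappa)>1$. By the properties of $\psi$ from Section 2,

$$\psi(\tau+h)=\psi(\tau)+(\tau-\tfrac12)h-\tfrac12|h|+O(h^2)$$

uniformly in $h\in\mathbb R$. Let $X=\tau\pm\frac1{2b}$ with equal probabilities. As $b\to\infty$, we get $J_b(X)=\psi(\tau)-\frac1{8b}+O(b^{-2})$. On the other hand, uniformly in $r\ge0$,

$$J_b(\tau+rZ)=\psi(\tau)-\frac r{\sqrt{2\pi}}+\Big(\frac b2+O(1)\Big)r^2\ge\psi(\tau)-\frac1{4\pi b}-O(b^{-2}).$$

Since $4\pi>8$, the quotient in (6) exceeds $1$ for large $b$.

It remains to prove $\varrho_p(\kappa)\ge\frac14\kappa^\gamma$. If $\Lambda\le\tau$, then $\kappa^\gamma\le\tau^{1-p}\le(1-p)^{-(1-p)}<4$, and we are done. Otherwise, let $U$ take the values $0$ and $\Lambda$ with $\mathbb EU=\tau$. Put $b:=1/(\kappa-1)$ and $X:=\tau+(1-\kappa^{-1})(U-\tau)$. From $\psi(X)\le\frac12(X-U)^2+\phi(U)$ we obtain

$$J_b(X)\le\mathbb E\phi(U)+\frac{\operatorname{Var}U}{2\kappa}\le\frac\tau\Lambda\big(\alpha+\tfrac12\big)\Lambda^p=\tau^2\kappa^{-\gamma}.$$

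Since $Z\ge0$ with probability $\frac12$, we also have

$$\mathbb E\,\psi(\tau+rZ)\ge\tfrac12\psi(\tau)=\tfrac14\tau^2\qquad\text{for all }r\ge0.\tag{7}$$

The claim follows. □

## 5 Application to Polynomial-time Approximation

Throughout this section, $p\in[0,1[$ is a fixed rational number. An instance consists of a rational matrix $K$ with $n$ columns, a rational vector $f$ and a rational $\alpha>0$. To *approximate it within the ratio $r$* means to compute a rational $u$ with $T(u)\le r\min T$.

### 5.1 Ratios Above the Threshold

**Theorem 5.1 (Attaining the threshold)** *For fixed $\kappa>1$ and $\varepsilon>0$, the instances with $\operatorname{cond}(K^*K)\le\kappa$ can be approximated within the ratio $\varrho_p(\kappa)+\varepsilon$ in deterministic polynomial time.*

*Proof* Write $\varrho:=\varrho_p(\kappa)$. We split the proof into four steps.

*Step 1: Elimination of $u$.* Let $\hat u$ minimize $S$ and let $B:=((K^*K)^{-1}-I)^{1/2}$, so that $\|B\|^2\le\kappa-1$. Diagonalizing $B$ shows that

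$$S(u)=S(\hat u)+\min_{z\in\mathbb R^n}\ \tfrac12\|u-\hat u-Bz\|^2+\tfrac12\|z\|^2.$$

Hence $\min T=S(\hat u)+\min\Phi$, where

$$\Phi(z):=\tfrac12\|z\|^2+\sum_{i=1}^n\psi\big(\hat u_i+(Bz)_i\big).$$

For any $z$, one thresholding operation $u_i\in\operatorname{prox}(\hat u_i+(Bz)_i)$ gives $T(u)\le S(\hat u)+\Phi(z)$. The sum in $\Phi$ is Lipschitz continuous in $z$ with constant $C:=\tau\sqrt{n(\kappa-1)}$. Comparison with $z=0$ shows that a minimizer $z^*$ of $\Phi$ satisfies $\|z^*\|\le2C$.

*Step 2: A semidefinite relaxation.* For $\eta\in\,]0,1]$, let $\Gamma$ be the set of points of $\eta\mathbb Z$ of modulus at most $2C\sqrt{\kappa-1}+1$. We minimize

$$\tfrac12\operatorname{tr}W+\sum_i\mathbb E\,\psi(\hat u_i+Y_i)$$

over $z\in\mathbb R^n$, symmetric matrices $W$ and the laws of $\Gamma$-valued random variables $Y_1,\dots,Y_n$, subject to

$$W\succeq zz^{\mathsf T},\quad\operatorname{tr}W\le4C^2,\quad\mathbb EY_i=(Bz)_i,\quad|\mathbb EY_i^2-(BWB)_{ii}|\le\eta^2.$$

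This is a semidefinite program of size polynomial in $n$ and $1/\eta$. One feasible point consists of $z^*$, $W=z^*z^{*\mathsf T}$ and the unbiased random roundings of the $(Bz^*)_i$ to adjacent grid points. So the optimal value is at most $\min\Phi+n\tau\eta$.

Take a solution and set $\Sigma:=W-zz^{\mathsf T}$ and $\varsigma_i:=(B\Sigma B)_{ii}^{1/2}$. The standard deviation of $Y_i$ differs from $\varsigma_i$ by at most $\eta$. Rescale $\hat u_i+Y_i$ about its mean, or add $\pm\varsigma_i$ with equal probabilities if it is constant. This gives a finitely valued $X_i$ with mean $\hat u_i+(Bz)_i$ and variance $\varsigma_i^2$. The change has $L^2$-norm at most $\eta$, hence

$$\tfrac12\|z\|^2+\tfrac12\operatorname{tr}\Sigma+\sum_i\mathbb E\,\psi(X_i)\le\min\Phi+2n\tau\eta.\tag{8}$$

*Step 3: Gaussian perturbation.* Let $G$ be a centered Gaussian vector with covariance $\Sigma$. We claim that

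$$\inf_{\sigma\ge0}\mathbb E\,\Phi(z+\sigma G)\le\varrho\,(\min\Phi+2n\tau\eta).\tag{9}$$

If all $\varsigma_i$ vanish, this follows from (8) with $\sigma=0$. Otherwise, set $b:=\operatorname{tr}\Sigma/\sum_i\varsigma_i^2$. Since $\sum_i\varsigma_i^2=\operatorname{tr}(B^2\Sigma)\le(\kappa-1)\operatorname{tr}\Sigma$, this $b$ is admissible in (6). The left-hand side of (8) equals $\frac12\|z\|^2+\sum_iJ_b(X_i)$, while

$$\mathbb E\,\Phi(z+\sigma G)=\tfrac12\|z\|^2+\sum_iJ_b(X_i^\sigma).$$

Thus (9) follows from (6) and $\varrho\ge1$.

*Step 4: Deterministic choices.* We first choose $\sigma$. Then we write $\sigma G=\sum_{j=1}^ng_jc_j$, with unit vectors $c_j$ and independent centered Gaussian variables $g_j$. We replace $g_1,\dots,g_n$ successively by real numbers, each time minimizing the remaining expectation of $\Phi$. Exact minimization would never increase this expectation.

Each of these $n+1$ choices asks to minimize a function of one variable $r$ of the form $\frac12(r-r_0)^2$ plus a $C$-Lipschitz function, with $r_0$ known. For the first choice, take $r=\sigma\sqrt{\operatorname{tr}\Sigma}$. The minimum is attained within distance $2C$ of $r_0$. Evaluating the function requires $n$ one-dimensional Gaussian integrals of $\psi$, with polynomially bounded variances. Quadrature and grid search therefore give the minimum up to $\eta$ in polynomial time. We arrive at a point $z'$ with

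$$\Phi(z')\le\varrho\,(\min\Phi+2n\tau\eta)+(n+1)\eta,$$

and Step 1 yields $u$ with $T(u)\le\varrho\min T+O(n\eta)$.

Return the better of $u$ and $0$. If $0$ is not a global minimizer, then $\min T\ge\alpha\ge\frac12$, since by Step 1 the non-zero entries of a global minimizer have modulus at least $1$. Choosing $\eta$ as a small multiple of $\varepsilon/n$ gives the asserted ratio.

Finally, it suffices to compute all real numbers, including the normalization, to polynomially many digits. The ellipsoid method [13] solves the bounded program of Step 2 up to exponentially small errors in the objective and the moment constraints. The latter are absorbed in the passage from $Y_i$ to $X_i$, because $\psi$ is Lipschitz continuous. □

### 5.2 Ratios Below the Threshold

The source of hardness is the following lemma, a variant of the decoding argument in [11, 12]. It is proved in the Appendix.

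**Lemma 5.1 (Unit vectors versus spread vectors)** *For all $\delta\in\,]0,1[$ and $D\ge1$, there is a $d\ge2$ such that the following is NP-hard. Given a finite set $V$ and rational equations for a linear subspace $\mathcal A\subset(\mathbb R^d)^V$, distinguish between the cases*

*(Yes) there is an $a\in\mathcal A$ all of whose components $a_x$, $x\in V$, are standard unit vectors,*

*(No) for each $a\in\mathcal A$, fewer than $\delta|V|$ components satisfy both $\|a_x\|_2\le D$ and $\|a_x\|_\infty\ge\delta$.*

**Proposition 5.1 (From scalar variables to operators)** *Let $X_1,\dots,X_N$ take finitely many rational values with rational probabilities, and not all be constant. Let $\kappa>1$ be the square of a rational number, $b:=1/(\kappa-1)$, $\varepsilon>0$ and*

$$J^*:=\inf_{\sigma\ge0}\sum_iJ_b(X_i^\sigma).$$

*For suitable $\delta$ and $D$, each input of Lemma 5.1 can be transformed in polynomial time into a normalized instance with $\operatorname{cond}(K^*K)\le\kappa$ and $n=Nn_0$ unknowns, such that:*

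*(a) In the Yes case, $\min T\le n_0\sum_iJ_b(X_i)$. Moreover, there is a $v$ consisting of $N$ blocks of length $n_0$, the entries of the $i$-th block being distributed like $X_i$, with $\|Kv-f\|^2=n_0\kappa^{-1}\sum_i\operatorname{Var}X_i$.*

*(b) In the No case, $\min T\ge n_0(J^*-\varepsilon)$.*

*Proof* Realize the $X_i$ on a finite set $\Omega$ with the uniform measure. Put $m_i:=\mathbb EX_i$, $\xi_i:=X_i-m_i$ and $\Xi:=\max_i\|\xi_i\|_\infty$. Choose $D\ge1$ and $\delta\in\,]0,1[$ such that

$$\frac b2D^2\sum_i\operatorname{Var}X_i\ge J^*,\qquad\delta\,(J^*+3N\tau\Xi)\le\varepsilon.$$

Index the unknowns by $(i,x,\omega)\in\{1,\dots,N\}\times V\times\Omega^d$. Then $n_0=|V||\Omega|^d$ is a constant multiple of $|V|$. Define

$$f_{i,x,\omega}:=m_i,\qquad h(a)_{i,x,\omega}:=\sum_{l=1}^da_{x,l}\,\xi_i(\omega_l).$$

Let $P$ be the orthogonal projection onto $h(\mathcal A)$, and set

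$$K:=I-P+\kappa^{-1/2}P.$$

This matrix is rational and computable in polynomial time. Each $h(a)$ has mean zero in $\omega$, so $Pf=0$ and $P\ne I$. In particular, $\|K\|=1$ and $\operatorname{cond}(K^*K)\le\kappa$. Since $b/(1+b)=1/\kappa$,

$$S(u)=\tfrac12\|(I-P)u-f\|^2+\frac{\|Pu\|^2}{2\kappa}=\min_{h\in h(\mathcal A)}\ \tfrac12\|u-f-h\|^2+\frac b2\|h\|^2.$$

Adding $\alpha R(u)$ and minimizing over $u$ first, we find

$$\frac{\min T}{n_0}=\min_{a\in\mathcal A}\frac1{|V|}\sum_{x\in V}F(a_x),\qquad F(c):=\sum_iJ_b\Big(m_i+\sum_{l=1}^dc_l\,\xi_i(\omega_l)\Big),\tag{10}$$

where $\omega_1,\dots,\omega_d$ are independent and uniform on $\Omega$.

In the Yes case, take $a\in\mathcal A$ consisting of standard unit vectors. Then $F(a_x)=\sum_iJ_b(X_i)$ for all $x$. The point $v:=f+h(a)$ has the stated distribution, and $Kv-f=\kappa^{-1/2}h(a)$. This proves (a).

For (b), note that the $i$-th random variable in $F(c)$ has variance $\|c\|_2^2\operatorname{Var}X_i$. If $\|c\|_2>D$, then $F(c)\ge J^*$ by the choice of $D$. If $\|c\|_\infty<\delta$, then the independent summands $c_l\xi_i(\omega_l)$ are bounded by $\delta\Xi$. Theorem A.2, applied to $\psi$, then gives

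$$F(c)\ge\sum_iJ_b\big(X_i^{\|c\|_2}\big)-3N\tau\delta\Xi\ge J^*-3N\tau\delta\Xi.$$

In the No case, for every $a\in\mathcal A$, one of these two alternatives holds for at least $(1-\delta)|V|$ components. Since $F\ge0$, the average in (10) is at least $(1-\delta)J^*-3N\tau\delta\Xi\ge J^*-\varepsilon$. □

**Theorem 5.2 (Hardness below the threshold)** *Let $\kappa>1$ and $1\le r<\varrho_p(\kappa)$. It is NP-hard to approximate the instances with $\operatorname{cond}(K^*K)\le\kappa$ within the ratio $r$.*

*Proof* Choose $b$ and $X_1,\dots,X_N$ for which the quotient in (6) exceeds $r$. The $X_i$ are not all constant, since the quotient would then equal $1$. Because of the term $\frac b2\sigma^2\sum_i\operatorname{Var}X_i$, the infimum may be restricted to a compact interval of $\sigma$, uniformly for nearby data. Hence the quotient depends continuously on $b$ and on the values and probabilities of the $X_i$.

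We may therefore assume that these values and probabilities are rational. After increasing $b$ slightly, we may also assume that $1+1/b\le\kappa$ is a rational square. Apply Proposition 5.1 with condition number $1+1/b$ and with $\varepsilon$ so small that $J^*-\varepsilon>r\sum_iJ_b(X_i)$. The value of an approximate minimizer then distinguishes the Yes case from the No case. □

Theorems 5.1 and 5.2 show that $\varrho_p(\kappa)$ is the exact threshold. By Proposition 4.1, the much simpler method of Theorem 3.3 misses it by at most a factor of $8$. Moreover, unless P = NP, there is no polynomial-time approximation scheme for any $\kappa>1$.

We now return to arbitrary operators and to the guarantee of Theorem 3.1(a).

**Corollary 5.1 (Quasi-global minimizers are nearly unbeatable)** *Let $p\in\,]0,1[$ be rational, $M>\tau$ and $1\le r<\frac{2-p}4M^{1-p}$. It is NP-hard to compute a $u$ such that $T(u)\le rT(v)$ for all $v$ with $\|v\|_\infty\le M\lambda$.*

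*Proof* Decreasing $M$ slightly, we may assume that it is rational. Apply Proposition 5.1 to a single variable $X$ with values $0$ and $M$ and mean $\tau$. In the Yes case, $\|v\|_\infty=M$ and

$$T(v)/n=\tau\alpha M^{p-1}+\operatorname{Var}X/(2\kappa).$$

In the No case, $\min T/n\ge\frac14\tau^2-\varepsilon$ by (7). As $\kappa\to\infty$ and $\varepsilon\to0$, the quotient of these two numbers tends to $\frac{2-p}4M^{1-p}>r$. □

The case $p=0$ gives the announced improvement of [6]. Here $\|u\|_0$ is the number of non-zero entries of $u$.

**Corollary 5.2 (Least squares with a sparsity constraint)** *Let $\kappa\ge100$ be the square of an integer. Given $k\in\mathbb N$ and rational $K,f$ with $\operatorname{cond}(K^*K)\le\kappa$, it is NP-hard to compute a $u$ with*

$$\|u\|_0\le\frac{\kappa k}{50}\qquad\text{and}\qquad\|Ku-f\|^2\le2\min_{\|v\|_0\le k}\|Kv-f\|^2+1.$$

*Proof* For $p=0$ we have $\tau=1$ and $2T(u)=\|Ku-f\|^2+\|u\|_0$. Apply Proposition 5.1 with $\varepsilon=\frac1{40}$ to a single variable with values $0$ and $\kappa/10$ and mean $1$. Set $k:=10n/\kappa$, and note that $n\ge|\Omega|^2\ge100$.

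In the Yes case, $\|v\|_0=k$ and $\|Kv-f\|^2\le n/10$. Every $u$ as in the statement thus satisfies $2T(u)\le\frac25n+1<\frac9{20}n$. In the No case, (7) gives $2T(u)\ge\frac9{20}n$ for all $u$. □

Restricted condition numbers are at most $\operatorname{cond}(K^*K)$. Hence the sparsity $O(\kappa k)$ achieved in [5] has the optimal order, unless NP-hard problems admit randomized polynomial-time algorithms.

## 6 Concluding Remarks

The conditions that define a quasi-global minimizer carry global information. For arbitrary operators and $p>0$, they bound its value against all competitors of a given size. For rational $p$ and large competitors, this bound is optimal among polynomial-time methods up to the factor $4/p$, unless P = NP. For operators with bounded condition number, the conditions alone give the exponent $1-p$, and a convex choice of the starting point gives the optimal exponent $(1-p)/(2-p)$.

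Two questions remain open. We have no closed form for $\varrho_p(\kappa)$, and do not know whether $\varrho_p(\kappa)\kappa^{-\gamma}$ converges as $\kappa\to\infty$. Also, Theorems 3.3 and 5.1 use the condition number on the whole space. It would be interesting to know whether the exponent $\gamma$ can be reached when $K$ is only well-conditioned on sparse vectors.

## A Appendix

### A.1 Tools from Complexity Theory and Probability

A *label cover instance* consists of a regular graph $(V,E)$ and, for each edge $e$ and each endpoint $x$ of $e$, a map $\pi_{e,x}:\{1,\dots,d\}\to\{1,\dots,d'\}$. A labeling $l:V\to\{1,\dots,d\}$ *satisfies* the edge $e$ with endpoints $x,y$ if $\pi_{e,x}(l(x))=\pi_{e,y}(l(y))$.

**Theorem A.1 (Smooth label cover [11], in the form stated in [12])** *For each $\zeta>0$ there is a $t\in\mathbb N$ with the following property. For each $\theta>0$ there are $d,d'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where each labeling satisfies fewer than $\zeta|E|$ edges. This holds for instances such that*

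*(i) for each vertex $x$ and all labels $l\ne l'$, at most a fraction $\theta$ of the edges $e$ at $x$ have $\pi_{e,x}(l)=\pi_{e,x}(l')$,*

*(ii) each fibre of each $\pi_{e,x}$ has at most $t$ elements,*

*(iii) each set of $\delta|V|$ vertices spans at least $\frac12\delta^2|E|$ edges.*

**Theorem A.2 (Central limit theorem for Lipschitz functions [14, Chapter 3])** *Let $Y=\sum_lY_l$ be a finite sum of independent centered random variables with $\operatorname{Var}Y=\varsigma^2>0$. For each $\tau$-Lipschitz function $g$,*

$$|\mathbb Eg(Y)-\mathbb Eg(\varsigma Z)|\le3\tau\varsigma^{-2}\sum_l\mathbb E|Y_l|^3.$$

In particular, the left-hand side is at most $3\tau\max_l\|Y_l\|_\infty$. This bound is trivially true for $\varsigma=0$ as well.

### A.2 Proof of Lemma 5.1

Set $\zeta:=\delta^6/(64D^4)$ and take $t$ from Theorem A.1. Then set $m:=(4tD/\delta)^2$ and $\theta:=\delta^2/(4m^2)$. For a label cover instance with these parameters, let $\mathcal A$ consist of all $a$ such that

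$$\sum_{l\in\pi_{e,x}^{-1}(j)}a_{x,l}=\sum_{l\in\pi_{e,y}^{-1}(j)}a_{y,l}\tag{11}$$

for all edges $e$ with endpoints $x,y$ and all $j$. The standard unit vectors given by a labeling that satisfies all edges fulfill (11). This is the Yes case.

Now suppose that, for some $a\in\mathcal A$, the set $V'$ of all $x$ with $\|a_x\|_2\le D$ and $\|a_x\|_\infty\ge\delta$ has at least $\delta|V|$ elements. It suffices to find a labeling that satisfies at least $\zeta|E|$ edges. For $x\in V'$, let

$$I_x:=\{l:|a_{x,l}|\ge\delta/2\},\qquad I_x':=\{l:|a_{x,l}|\ge\delta/(4t)\}.$$

Then $1\le|I_x|\le4D^2/\delta^2$ and $|I'_x|\le m$. Call an edge $e$ inside $V'$ *good* if $\pi_{e,x}$ is injective on $I_x'$ for both of its endpoints $x$. By (i), injectivity fails for at most a fraction $\theta m^2/2$ of the edges at each $x\in V'$. It therefore fails for at most $\theta m^2|E|=\frac14\delta^2|E|$ edges in total. By (iii), at least $\frac14\delta^2|E|$ edges are good.

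Let $e$ be a good edge with endpoints $x,y$. Pick $l$ with $|a_{x,l}|\ge\delta$, and let $j:=\pi_{e,x}(l)$. The other labels in this fibre lie outside $I'_x$, so by (ii) both sides of (11) have modulus at least $\frac34\delta$. On the right-hand side, at most one label belongs to $I'_y$, and the remaining ones contribute at most $\frac14\delta$. Hence there is an $l'\in I_y$ with $\pi_{e,y}(l')=j$.

Label each $x\in V'$ independently by a uniformly random element of $I_x$, and the other vertices arbitrarily. Each good edge is satisfied with probability at least $(\delta^2/(4D^2))^2$. The expected number of satisfied edges is thus at least $\zeta|E|$, and some labeling attains this number. □
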